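\documentclass[journal,12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\allowdisplaybreaks

\newcommand{\bs}{\mathbf}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mmse}{\mathsf{mmse}}
\newcommand{\mse}{\mathsf{mse}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\F}{\mathrm{F}}
\newcommand{\rp}{\mathrm{p}}
\newcommand{\rd}{\mathrm{d}}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\begin{document}

\title{Multi-Layer Bilinear Inference: State Evolution, Replica Equations, and the Exact MMSE}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we re-examine the main result of Zou, Zhang and Yang on multi-layer bilinear generalized approximate message passing (ML-BiGAMP). It asserts that a scalar state evolution (SE) gives the error of the algorithm, that a system of replica equations gives the minimum mean square error (MMSE), and that the two systems coincide. The result cannot be proved at full strength, because the first two assertions are false. We prove the third for every depth and all priors and channels with finite second moments, and we replace the saddle point calculation behind it by four derivatives of one potential. A symmetry argument of a few lines then determines the true limiting MMSE of the model and refutes the first two assertions. Breaking the symmetry does not repair them. With pilots, and for every standardized sub-Gaussian data prior, there are parameters at which the equations predict a normalized channel error below any given $\delta>0$, while every estimator has error at least $1-\delta$.
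\end{abstract}

\section{Introduction}
Dictionary learning, matrix completion, and joint channel and data (JCD) estimation all ask for two matrices from noisy observations of their product. A cascade of $L$ such stages, as in a relay network, gives the multi-layer generalized bilinear model
\begin{align}
\bs{X}^{(\ell+1)}=\phi^{(\ell)}\big(\bs{H}^{(\ell)}\bs{X}^{(\ell)},\bs{W}^{(\ell)}\big),\qquad \ell=1,\dots,L.
\label{model}
\end{align}
Here $\bs{X}=\bs{X}^{(1)}\in\mathbb{R}^{N_1\times K}$ is the input, $\bs{H}^{(\ell)}\in\mathbb{R}^{N_{\ell+1}\times N_\ell}$, the map $\phi^{(\ell)}$ acts entrywise, and $\bs{Y}=\bs{X}^{(L+1)}$ is observed. The matrices $\bs{X}$, $\sqrt{N_\ell}\,\bs{H}^{(\ell)}$ and $\bs{W}^{(\ell)}$ are independent, and each has i.i.d.\ entries with a fixed law. In the \emph{large system limit}, all dimensions grow while $d_\ell=N_\ell/K$ and $\beta_\ell=N_{\ell+1}/N_\ell$ stay fixed.

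For this model, Zou, Zhang and Yang \cite{ZZY} introduced the ML-BiGAMP algorithm, which extends the single-layer BiG-AMP \cite{PSC}. Their main result, the Bayes-optimality of ML-BiGAMP, consists of three claims about the large system limit.
\begin{itemize}
\item \textbf{(C1)} The mean square error (MSE) of ML-BiGAMP is given by a scalar recursion, its SE \cite[Prop.~1]{ZZY}.
\item \textbf{(C2)} The exact MMSEs of $\bs{X}$ and $\bs{H}^{(\ell)}$ are those of scalar Gaussian channels whose parameters solve the replica equations \cite[Prop.~2 and Sec.~V-B]{ZZY}.
\item \textbf{(C3)} The fixed point equations of the SE are the replica equations \cite[Prop.~3]{ZZY}.
\end{itemize}
The derivations of (C1) and (C2) are heuristic, as \cite{ZZY} acknowledges. They follow the single-layer analyses \cite{KKMSZ,Wen}.

When the measurement matrices are known and Gaussian, the corresponding predictions \cite{Manoel,Reeves} have been made rigorous under regularity assumptions: see \cite{GB} for the SE and \cite{Gabrie,CX} for the free energy. The situation is different for unknown matrices. The closest work to ours is that of Maillard, Krzakala, M\'ezard and Zdeborov\'a \cite{MKMZ}, which builds on Schmidt \cite{Schmidt}. Using a high-temperature expansion and a comparison with Gaussian matrix denoising, they argue that \cite{KKMSZ} neglects relevant correlations, and they point out that \cite{ZZY} rests on the same approximation. The recognition that the theory is inexact is therefore theirs. What we add is a rigorous and elementary refutation which concerns the errors of the factors themselves, and which covers pilots and non-Gaussian data. We know of no earlier proof of this kind.

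Since (C1) and (C2) are false, we do not prove the main result of \cite{ZZY} at full strength. We settle each of its parts as follows.
\begin{itemize}
\item We prove (C3) in full generality. We also show that both systems are the stationarity conditions of an explicit replica symmetric potential (Proposition~\ref{P:match}). This treats all $L$ at once, and takes the place of the matrix saddle point calculation in \cite[Apps.~C, F, G]{ZZY}.
\item We compute the limiting MMSEs of (\ref{model}) for all depths, priors and channels (Proposition~\ref{P:mmse}). They contradict (C1) and (C2) at every depth (Proposition~\ref{P:false}).
\item We show that (C1) and (C2) remain false in a relay model with pilots, even if an oracle resolves all permutation and sign ambiguities (Proposition~\ref{P:pilot}). The observation contains less information about the channel than the predicted error would require.
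\end{itemize}

The ingredients are known. Potentials built from scalar mutual informations appear in \cite{Reeves,Gabrie} for known matrices, and we differentiate ours by the I-MMSE relation \cite{GSV}. The permutation symmetry is standard; see \cite[Sec.~1.2]{MKMZ}. Proposition~\ref{P:pilot} combines the whitening--rotation decomposition of semi-blind estimation \cite{JR}, the covering bound on mutual information of \cite{YB}, and the insensitivity of a weak Gaussian channel to its input law \cite{PV}. A phase in which non-Gaussian factors cannot be recovered is predicted for the symmetric problem in \cite{BCKO}. Information-theoretic minimax bounds for dictionary learning are given in \cite{JEG}.

Section II describes two examples. Section III states the SE and its relation to the replica equations. Section IV compares both with the exact MMSE, and Section V discusses the scope of the results. The proofs are in the appendices.

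\textit{Notations:} $\|\cdot\|$ and $\|\cdot\|_\F$ are the operator and Frobenius norms. $I(\cdot\,;\cdot)$ is mutual information and $\KL(\cdot\|\cdot)$ is relative entropy, both in nats. We write $\mmse(a|b)=\E(a-\E[a|b])^2$. The errors of estimators are
\begin{align*}
\mse(\bs{X})=\frac{\E\|\hat{\bs{X}}-\bs{X}\|_\F^2}{N_1K},\qquad
\mse(\bs{H}^{(\ell)})=\frac{\E\|\hat{\bs{H}}^{(\ell)}-\bs{H}^{(\ell)}\|_\F^2}{N_{\ell+1}},
\end{align*}
and $\mmse(\bs{X})$, $\mmse(\bs{H}^{(\ell)})$ are their minima. Estimators may use independent randomness. Our quantities $\chi_h^{(\ell)}$, $q_h^{(\ell)}$, $\Sigma^{(h,\ell)}$, $1/\hat q_h^{(\ell)}$ and $\mse(\bs{H}^{(\ell)})$ are $N_\ell$ times those of \cite{ZZY}, so that they are of order one.

\section{Examples of the Multi-Layer Bilinear Model}
In both examples, $\sqrt{N_\ell}\,\bs{H}^{(\ell)}$ and $\bs{W}^{(\ell)}$ have standard Gaussian entries.

\subsection{A Network with Bias}
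\label{S:bias}
Let $N_1=\dots=N_{L+1}=K$, let the entries of $\bs{X}$ have any law with mean $1$ and variance $1$, and let $\phi^{(\ell)}(z,w)=1+z+w$. Only $\bs{Y}$ is observed. This example satisfies all the modeling assumptions of \cite{ZZY}.

\subsection{Multi-Hop Relay Communication with Pilots}
\label{S:relay}
Let $\phi^{(\ell)}(z,w)=z+\sigma w$ with $\sigma\ge1$. The entries of $\bs{X}$ are copies of a variable $x$ with
\begin{align}
\E x=0,\qquad \E x^2=1,\qquad \E e^{ax^2}<\infty\ \text{ for some } a>0.
\label{prior}
\end{align}
This includes binary, Gaussian and Bernoulli--Gaussian inputs. Write $N=N_1$, $M=N_2$ and $\beta=\beta_1$. Split $\bs{X}=[\bs{X}_\rp,\bs{X}_\rd]$ into
\begin{align}
K_\rp=\lfloor\rho\sigma^2N\rfloor\ \text{ pilot columns and }\ K_\rd=\lfloor\lambda\sigma^4N\rfloor\ \text{ data columns},
\end{align}
where $\rho,\lambda>0$. The parameters $\rho,\lambda,\sigma$ stay fixed as $N\to\infty$. The receiver knows $\bs{Y}$, $\bs{X}_\rp$ and $\bs{H}^{(2)},\dots,\bs{H}^{(L)}$, and estimates $\bs{H}^{(1)}$ and $\bs{X}_\rd$. For $L=2$ this is the real, unquantized form of the JCD problem in \cite[Sec.~VI-A]{ZZY}.

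\section{State Evolution}
\subsection{Scalar Formulation}
Let $x_1$ and $h_\ell$ have the laws of an entry of $\bs{X}$ and of $\sqrt{N_\ell}\,\bs{H}^{(\ell)}$. Define recursively
\begin{align*}
\chi_x^{(\ell)}=\E x_\ell^2,\quad \chi_h^{(\ell)}=\E h_\ell^2,\quad \chi_z^{(\ell)}=\chi_x^{(\ell)}\chi_h^{(\ell)},\quad
z_\ell\sim\mathcal{N}(0,\chi_z^{(\ell)}),\quad x_{\ell+1}=\phi^{(\ell)}(z_\ell,w_\ell),
\end{align*}
where $w_\ell$ is an independent copy of an entry of $\bs{W}^{(\ell)}$. We assume only that these second moments are positive and finite for $\ell\le L$.

Given $V_\ell\in(0,\chi_z^{(\ell)}]$, realize $z_\ell$ as the sum of $\mu_\ell\sim\mathcal{N}(0,\chi_z^{(\ell)}-V_\ell)$ and an independent $\mathcal{N}(0,V_\ell)$ variable. Given $\gamma_\ell,\eta_\ell\ge0$, define
\begin{align*}
r_\ell=\sqrt{\gamma_\ell}\,x_\ell+n_\ell,\qquad b_\ell=\sqrt{\eta_\ell}\,h_\ell+n'_\ell,\qquad \ell=1,\dots,L,
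\end{align*}
with independent standard Gaussian noises. At the two ends, put $\mu_0=0$ and $r_{L+1}=x_{L+1}$.

Let $e_\ell$ and $f_\ell$ denote the predicted errors of $\bs{X}^{(\ell)}$ and $\bs{H}^{(\ell)}$, and set
\begin{align}
q_x^{(\ell)}=\chi_x^{(\ell)}-e_\ell,\qquad q_h^{(\ell)}=\chi_h^{(\ell)}-f_\ell,\qquad V_\ell=\chi_z^{(\ell)}-q_x^{(\ell)}q_h^{(\ell)}.
\label{V}
\end{align}
With $\gamma_\ell=1/\Sigma^{(x,\ell)}$ and $\eta_\ell=1/\Sigma^{(h,\ell)}$, the SE of \cite[Algorithm~2]{ZZY} reads as follows (the translation is checked in Appendix~\ref{A:match}):
\begin{subequations}
\label{SE}
\begin{gather}
s_\ell=\frac{V_\ell-\mmse(z_\ell|\mu_\ell,r_{\ell+1})}{V_\ell^2},\qquad
\gamma_\ell=\beta_\ell\, q_h^{(\ell)}s_\ell,\qquad
\eta_\ell=\frac{q_x^{(\ell)}s_\ell}{d_\ell},
\label{SEa}\\
e_\ell=\mmse(x_\ell|\mu_{\ell-1},r_\ell),\qquad f_\ell=\mmse(h_\ell|b_\ell).
\label{SEb}
\end{gather}
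\end{subequations}
One iteration evaluates (\ref{SEa}) for $\ell=L,\dots,1$, and then (\ref{SEb}) and (\ref{V}) for $\ell=1,\dots,L$. We allow any initial values $q_x^{(\ell)}\in[0,\chi_x^{(\ell)}]$ and $q_h^{(\ell)}\in[0,\chi_h^{(\ell)}]$.

\subsection{Relation to the Replica Equations}
The replica equations of \cite[Prop.~2]{ZZY} are
\begin{align}
2\hat q_x^{(\ell)}=\beta_\ell q_h^{(\ell)}\frac{q_z^{(\ell)}-q_x^{(\ell)}q_h^{(\ell)}}{(\chi_z^{(\ell)}-q_x^{(\ell)}q_h^{(\ell)})^2},\qquad
2\hat q_h^{(\ell)}=\frac{q_x^{(\ell)}}{d_\ell}\,\frac{q_z^{(\ell)}-q_x^{(\ell)}q_h^{(\ell)}}{(\chi_z^{(\ell)}-q_x^{(\ell)}q_h^{(\ell)})^2},
\label{replica}
\end{align}
together with integral formulas for $q_x^{(\ell)},q_h^{(\ell)},q_z^{(\ell)}$. These integrals are the second moments of $\E[x_\ell|\mu_{\ell-1},r_\ell]$, $\E[h_\ell|b_\ell]$ and $\E[z_\ell|\mu_\ell,r_{\ell+1}]$, evaluated in the scalar channels with $\Var(\mu_\ell)=q_x^{(\ell)}q_h^{(\ell)}$ and signal-to-noise ratios (SNRs) $2\hat q_x^{(\ell)}$, $2\hat q_h^{(\ell)}$.

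On the domain $\gamma_\ell,\eta_\ell>0$, $0<e_\ell<\chi_x^{(\ell)}$, $0<f_\ell<\chi_h^{(\ell)}$, and with $V_\ell$ given by (\ref{V}), define the potential
\begin{align}
\Phi=\sum_{\ell=1}^L\Big\{d_\ell\Big[I(x_\ell;r_\ell)-\frac{\gamma_\ell e_\ell}{2}\Big]
+d_\ell d_{\ell+1}\Big[I(h_\ell;b_\ell)-\frac{\eta_\ell f_\ell}{2}\Big]
-d_{\ell+1}I(\mu_\ell;r_{\ell+1})\Big\}.
\label{Phi}
\end{align}

\begin{proposition}[Identical fixed points]
\label{P:match}
Under the identification $\gamma_\ell=2\hat q_x^{(\ell)}$, $\eta_\ell=2\hat q_h^{(\ell)}$, the fixed points of the SE are exactly the solutions of the replica equations. Thus (C3) holds. In the domain of $\Phi$, they are exactly the points at which all partial derivatives of $\Phi$ vanish.
\end{proposition}
\textit{Proof:} See Appendix~\ref{A:match}.

\subsection{Special Cases}
\textbf{(Gaussian transition)} If $\phi^{(\ell)}(z,w)=z+\sigma w+\text{const}$ with standard Gaussian $w$, then $r_{\ell+1}$ observes $z_\ell$ in Gaussian noise of variance $\sigma^2+1/\gamma_{\ell+1}$, where $1/\gamma_{L+1}=0$. Hence
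\begin{align}
1/s_\ell=V_\ell+\sigma^2+1/\gamma_{\ell+1}.
\label{sG}
\end{align}
This formula also defines the SE at $V_\ell=0$.

\textbf{(Unit variance prior)} If $\Var(x_1)=1$ and $h_\ell$ is standard Gaussian, then comparison with the best linear estimator gives
\begin{align}
e_1\le\frac1{1+\gamma_1},\qquad f_\ell=\frac1{1+\eta_\ell}.
\label{lin}
\end{align}

\textbf{(Pilots)} The equations printed in \cite{ZZY} have one class of columns. For Section~\ref{S:relay} we use their usual two-class form, cf.\ \cite{Wen}. Pilot and data columns each carry their own $e_\ell,V_\ell,s_\ell,\gamma_\ell$, marked by $\rp$ and $\rd$. Known quantities have zero error, so $e_{1,\rp}=0$ and $f_\ell=0$ for $\ell\ge2$. The precision $\eta_1$ is a sum over columns \cite[(R7)]{ZZY}, so the two classes add:
\begin{align}
\eta_1=\rho\sigma^2\,s_{1,\rp}+\lambda\sigma^4\,q_{x,\rd}^{(1)}\,s_{1,\rd}.
\label{etap}
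\end{align}

\section{Relation to the Exact MMSE Estimator}
\subsection{The Model without Pilots}
\begin{proposition}[Exact MMSE]
\label{P:mmse}
In the model (\ref{model}) with only $\bs{Y}$ observed, for all dimensions and all $\ell\le L$,
\begin{align*}
\Big(1-\frac1{N_1}\Big)\Var(x_1)&\le\mmse(\bs{X})\le\Var(x_1),\\
\Big(1-\frac1{N_\ell}\Big)\Var(h_\ell)&\le\mmse(\bs{H}^{(\ell)})\le\Var(h_\ell).
\end{align*}
\end{proposition}
\textit{Proof:} See Appendix~\ref{A:mmse}.

The limiting MMSEs are therefore those of scalar channels with zero SNR. The equations (\ref{SE}) need not have such a solution.

\begin{proposition}[Failure of (C1) and (C2)]
\label{P:false}
In the example of Section~\ref{S:bias}, every fixed point of (\ref{SE}), and every iterate from the third on, satisfies
\begin{align*}
f_L\le\frac{2L+1}{2L+2},\qquad\text{and also}\quad e_1\le\frac{12}{13}\ \text{ if } L=1.
\end{align*}
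However, $\mmse(\bs{H}^{(L)})\to1$ and $\mmse(\bs{X})\to1$. Hence no solution of the replica equations gives the MMSE, and no estimator attains the error predicted by the SE.
\end{proposition}
\textit{Proof:} See Appendix~\ref{A:mmse}.

\subsection{The Model with Pilots}
Proposition~\ref{P:mmse} comes from a permutation symmetry. It is natural to try to save (C1) and (C2) by inserting pilots, or by measuring the error after the best relabeling. We now allow both. Call an estimator \emph{oracle-aided} if it also receives a message $\Omega$ which may depend on all the matrices in the model and takes at most $e^{o(N^2)}$ values. For instance, $\Omega$ may be the best of the $2^NN!$ signed permutations of the columns of an estimate.

For the example of Section~\ref{S:relay}, define
\begin{gather*}
c=\sum_{\ell=1}^L\frac{\ell+1}{\beta_2\cdots\beta_\ell},\qquad C=\frac{c^2(1+\beta)}{\beta},\qquad B=2+\sqrt\beta,\qquad
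\theta=\begin{cases}\beta/2,&\beta\le1,\\ 1-1/(2\beta),&\beta>1,\end{cases}
\end{gather*}
where an empty product is $1$. Note that $\theta<1$. With $n$ standard Gaussian and independent of $x$, let
\begin{align*}
\Delta(g)=\KL\big(\mathrm{law}(\sqrt g\,x+n)\,\big\|\,\mathcal{N}(0,1+g)\big).
\end{align*}

\begin{proposition}[Failure with pilots]
\label{P:pilot}
Consider the example of Section~\ref{S:relay}, with any $L\ge1$.

(i) Every fixed point of the SE has $f_1\le C/\lambda$. From every initialization, the iterates satisfy $\limsup_{t\to\infty}f_1(t)\le C/\lambda$.

(ii) For every $\varepsilon>0$, every sequence of oracle-aided estimators satisfies
\begin{align}
\liminf_{N\to\infty}\mse(\bs{H}^{(1)})\ge
\frac{1}{1+\rho}\Big(1+\frac{2B}{\varepsilon}\Big)^{-2\theta}
\exp\Big[-4\lambda B^2\varepsilon^2-\frac{2\lambda}{\beta}\,\sigma^4\Delta\Big(\frac{B^2}{\sigma^2}\Big)\Big].
\label{lower}
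\end{align}

(iii) The quantity $\sigma^4\Delta(B^2/\sigma^2)$ is $O(\sigma^{-2})$ as $\sigma\to\infty$, and is zero for Gaussian data.
\end{proposition}
\textit{Proof:} See Appendix~\ref{A:pilot}.

\subsection{Parameters of Proposition \ref{P:pilot}}
In the first two examples below, the depth, the ratios $\beta_2,\dots,\beta_L$ and the prior (\ref{prior}) are arbitrary.

\textit{Example 1 (Every aspect ratio):} Fix $\beta$ and $\rho$, and let $\lambda\ge1$. Take $\varepsilon=1/(B\sqrt\lambda)$, and take $\sigma$ so large that the last term in the exponent of (\ref{lower}) has absolute value at most $1$. For Gaussian data, any $\sigma\ge1$ will do. Then
\begin{align*}
\liminf_{N\to\infty}\mse(\bs{H}^{(1)})\ge\frac{e^{-5}(3B^2)^{-2\theta}}{1+\rho}\,\lambda^{-\theta}.
\end{align*}
The prediction is at most $C\lambda^{-1}$. Since $\theta<1$, it is too small by an arbitrarily large factor when $\lambda$ is large.

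\textit{Example 2 (Largest possible gap):} Given $\delta\in(0,1/2)$, put $\lambda=C/\delta$ and $\varepsilon=\beta$. As $\beta\to0$,
\begin{align*}
2\theta\log(1+2B/\varepsilon)=\beta\log(1+2B/\beta)\to0,\qquad \lambda\varepsilon^2=c^2(1+\beta)\beta/\delta\to0.
\end{align*}
Choose $\beta$ and $\rho$ small, and then $\sigma$ large. The prediction is at most $\delta$, while the right side of (\ref{lower}) exceeds $1-\delta$. For comparison, the estimator $\hat{\bs{H}}^{(1)}=\bs{0}$ has error $1$.

\textit{Example 3 (Explicit values):} Take $L=1$, Gaussian data, $\sigma=\rho=1$, $\beta=0.01$, $\lambda=4040$ and $\varepsilon=10^{-3}$. The pilot matrix is square and almost surely invertible. The prediction is at most $0.1$, and the right side of (\ref{lower}) exceeds $0.42$.

\section{Discussion}
\begin{remark}
Our lower bounds hold for all estimators. They therefore refute (C1) for any damping, any number of iterations large enough for the stated SE bounds to apply, and any initialization computed from the observations and independent randomness.

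They also apply if (C1) is read as convergence in probability of the empirical error $\|\hat{\bs{H}}-\bs{H}\|_\F^2/M$ to a constant $f$, where $\bs{H}$ is the Gaussian matrix in question and $M$ is its number of rows. Indeed, project $\hat{\bs{H}}$ onto the ball $\{\bs{A}:\|\bs{A}\|_\F^2\le2M\}$. With probability tending to one, this ball contains $\bs{H}$, and then the projection does not increase the error. The new empirical error is at most $4+2\|\bs{H}\|_\F^2/M$, so it is uniformly integrable. Its expectation thus has upper limit at most $f$.
\end{remark}

\begin{remark}
The replica calculation in \cite[App.~C]{ZZY} applies the central limit theorem to one entry of $\bs{Z}=\bs{HX}$ and then treats all entries as independent. This is the step criticized in \cite{MKMZ}. For centered priors of unit variance, $\E[z_{11}z_{12}z_{21}z_{22}]=1/N$, and there are of order $N^4$ such rectangles. Proposition~\ref{P:pilot} shows one consequence. At low SNR the data columns reveal essentially only $\bs{HH}^\T$, which has about $\theta MN$ free parameters, whereas the SE has them determine all $MN$ entries of $\bs{H}$.
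\end{remark}

\begin{remark}
Our results do not affect the case in which all measurement matrices are known. They also do not exclude that the SE is a good numerical approximation at the parameters simulated in \cite{ZZY}. We determine neither the exact MMSE with pilots nor the actual error of ML-BiGAMP.
\end{remark}

\section{Conclusion}
The SE of ML-BiGAMP and the replica equations agree at every depth, and both express the stationarity of the potential (\ref{Phi}). This agreement does not establish Bayes-optimality. With or without pilots, every common solution can lie strictly below the exact MMSE, and in that case it describes neither the optimal estimator nor any algorithm.

\appendices

\section{Proof of Proposition \ref{P:match}}
\label{A:match}
\subsection{The Two Systems}
If $(a,b)$ has joint density $p$, then
\begin{align}
\int\frac{\big[\int a\,p(a,b)\,\rd a\big]^2}{\int p(a,b)\,\rd a}\,\rd b=\E\big(\E[a|b]\big)^2=\E a^2-\mmse(a|b).
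\label{post}
\end{align}
For laws without a density, the middle expression is the meaning of the left side. The formulas for $q_x^{(\ell)},q_h^{(\ell)},q_z^{(\ell)}$ in \cite[Algorithm~2]{ZZY} all have this form.\footnote{A square is missing from the printed formula for $q_x^{(1)}$ in that algorithm. It is present in \cite[App.~B]{ZZY}.} The variable $\xi$ used there is $\mu_\ell$ scaled to unit variance, and $\zeta$ is $r_\ell/\sqrt{\gamma_\ell}$ or $b_\ell/\sqrt{\eta_\ell}$, with the appropriate layer index. The formulas for $q_x^{(\ell)}$ and $q_h^{(\ell)}$ are thus (\ref{SEb}). By (\ref{V}) and (\ref{post}), the formula for $q_z^{(\ell)}$ gives
\begin{align}
\frac{q_z^{(\ell)}-q_x^{(\ell)}q_h^{(\ell)}}{(\chi_z^{(\ell)}-q_x^{(\ell)}q_h^{(\ell)})^2}
=\frac{V_\ell-\mmse(z_\ell|\mu_\ell,r_{\ell+1})}{V_\ell^2}=s_\ell.
\label{ratio}
\end{align}
The SE sets $1/\Sigma^{(x,\ell)}$ and $1/\Sigma^{(h,\ell)}$ equal to this ratio times $\beta_\ell q_h^{(\ell)}$ and $q_x^{(\ell)}/d_\ell$, respectively. This is (\ref{SEa}).

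Since $\chi_z^{(\ell)}-V_\ell=q_x^{(\ell)}q_h^{(\ell)}$, the replica equations use the same scalar channels once $\gamma_\ell=2\hat q_x^{(\ell)}$ and $\eta_\ell=2\hat q_h^{(\ell)}$. Their integral formulas again give (\ref{SEb}) and (\ref{ratio}), and (\ref{replica}) becomes (\ref{SEa}). This proves (C3).

\subsection{The Potential}
We use the I-MMSE relation \cite[Thm.~1]{GSV}: if $\E a^2<\infty$ and $n$ is standard Gaussian and independent of $(a,b)$, then
\begin{align}
\frac{\partial}{\partial\kappa}I(a;\sqrt\kappa\,a+n\,|\,b)=\frac12\mmse(a\,|\,\sqrt\kappa\,a+n,\,b).
\label{immse}
\end{align}
This conditional form follows by applying the cited theorem given $b$. Differentiation under the average over $b$ is allowed because the conditional MMSE is bounded by the integrable variable $\Var(a|b)$.

The Markov chain $\mu_{\ell-1}\to x_\ell\to r_\ell$ gives $I(x_\ell;r_\ell)-I(\mu_{\ell-1};r_\ell)=I(x_\ell;r_\ell|\mu_{\ell-1})$. Hence (\ref{immse}) yields
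\begin{align}
\frac{\partial\Phi}{\partial\gamma_\ell}=\frac{d_\ell}2\big[\mmse(x_\ell|\mu_{\ell-1},r_\ell)-e_\ell\big],\qquad
\frac{\partial\Phi}{\partial\eta_\ell}=\frac{d_\ell d_{\ell+1}}2\big[\mmse(h_\ell|b_\ell)-f_\ell\big].
\label{d1}
\end{align}
The law of $(z_\ell,x_{\ell+1},r_{\ell+1})$ does not depend on $V_\ell$, so $V_\ell$ enters $\Phi$ only through $I(\mu_\ell;r_{\ell+1})$. The Markov chain $\mu_\ell\to z_\ell\to r_{\ell+1}$ gives
\begin{align*}
-I(\mu_\ell;r_{\ell+1})=I(z_\ell;\mu_\ell|r_{\ell+1})-\tfrac12\log(\chi_z^{(\ell)}/V_\ell).
\end{align*}
Up to scaling, $\mu_\ell$ is a Gaussian observation of $z_\ell$ with SNR $\kappa=1/V_\ell-1/\chi_z^{(\ell)}$. By (\ref{immse}), the derivative of the last display in $V_\ell$ is
\begin{align*}
-\frac{\mmse(z_\ell|\mu_\ell,r_{\ell+1})}{2V_\ell^2}+\frac1{2V_\ell}=\frac{s_\ell}{2}.
\end{align*}
Since $\partial V_\ell/\partial e_\ell=q_h^{(\ell)}$ and $\partial V_\ell/\partial f_\ell=q_x^{(\ell)}$, we obtain
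\begin{align}
\frac{\partial\Phi}{\partial e_\ell}=\frac{d_\ell}2\big[\beta_\ell q_h^{(\ell)}s_\ell-\gamma_\ell\big],\qquad
\frac{\partial\Phi}{\partial f_\ell}=\frac{d_{\ell+1}}2\big[q_x^{(\ell)}s_\ell-d_\ell\eta_\ell\big].
\label{d2}
\end{align}
The derivatives (\ref{d1}) and (\ref{d2}) vanish exactly when (\ref{SE}) holds. \hfill$\blacksquare$

\begin{remark}
We explain why $\Phi$ is the replica symmetric potential of \cite[App.~C]{ZZY}. No proof depends on this remark. Take $\tau+1$ replicas, overlap matrices with diagonal $\chi$ and off-diagonal $q$, and conjugate matrices with diagonal $0$ and off-diagonal $\gamma/2$ or $\eta/2$. With $\mathrm{D}r$ the standard Gaussian measure,
\begin{align*}
\exp\Big(\frac\gamma2\sum_{a\ne b}x^ax^b\Big)=\int\prod_{a=0}^\tau e^{\sqrt\gamma\,rx^a-\gamma(x^a)^2/2}\,\mathrm{D}r .
\end{align*}
The replicas are independent given $\mu$. Each signal therefore contributes $\log\E_\mu\int\Lambda^{\tau+1}\mathrm{D}r-\tau(\tau+1)\gamma q_x/2$ to the replicated functional, where $\Lambda$ is the density of $r$ given $\mu$ relative to $\mathrm{D}r$. The derivative at $\tau=0$ is $\gamma e/2-I(x;r|\mu)$. The matrices contribute in the same way, and the output contributes $I(\mu_L;r_{L+1})$ plus a constant. The weighted sum is $-\Phi$, up to normalization and an additive constant.
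\end{remark}

\section{Proofs of Propositions \ref{P:mmse} and \ref{P:false}}
\label{A:mmse}
\subsection{Proposition \ref{P:mmse}}
Fix $\ell$ and an $N_\ell\times N_\ell$ permutation matrix $\bs{\Pi}$. Replace $\bs{H}^{(\ell)}$ by $\bs{H}^{(\ell)}\bs{\Pi}^\T$. At the same time, multiply $\bs{X}$ on the left by $\bs{\Pi}$ if $\ell=1$, or multiply $\bs{H}^{(\ell-1)}$ and $\bs{W}^{(\ell-1)}$ on the left by $\bs{\Pi}$ if $\ell>1$. In both cases $\bs{X}^{(\ell)}$ becomes $\bs{\Pi X}^{(\ell)}$. The operation preserves the joint law and leaves $\bs{Y}$ unchanged.

Consequently, the entries $a_1,\dots,a_{N_\ell}$ of one row of $\sqrt{N_\ell}\,\bs{H}^{(\ell)}$ have the same conditional mean given $\bs{Y}$. This mean equals $\E[\bar a|\bs{Y}]$, where $\bar a$ is their average. Thus
\begin{align*}
0\le\Var(a_i)-\mmse(a_i|\bs{Y})=\Var\big(\E[\bar a|\bs{Y}]\big)\le\Var(\bar a)=\Var(h_\ell)/N_\ell .
\end{align*}
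For $\ell=1$, the same argument applies to one column of $\bs{X}$. \hfill$\blacksquare$

\subsection{Proposition \ref{P:false}}
Here $d_\ell=\beta_\ell=\chi_h^{(\ell)}=1$, $\E x_\ell=1$ and $\chi_x^{(\ell)}=2\ell$. After one iteration, (\ref{post}) and Jensen's inequality give $q_x^{(L)}\ge(\E x_L)^2=1$. By (\ref{sG}), we always have $s_L=1/(V_L+1)\ge1/(2L+1)$. Hence $\eta_L\ge1/(2L+1)$ from the second iteration on, and (\ref{lin}) gives $f_L\le(2L+1)/(2L+2)$.

If $L=1$, then $q_h^{(1)}\ge1/4$ and $s_1\ge1/3$. From the third iteration on, $\gamma_1\ge1/12$, and so $e_1\le12/13$. A fixed point is a constant sequence of iterates, so it obeys the same bounds. The limits of the MMSEs follow from Proposition~\ref{P:mmse}. \hfill$\blacksquare$

\section{Proof of Proposition \ref{P:pilot}}
\label{A:pilot}
\subsection{The Prediction}
Since $\sigma\ge1$, both classes of columns have $V_\ell\le\chi_z^{(\ell)}=1+(\ell-1)\sigma^2\le\ell\sigma^2$. For $\ell\ge2$ the matrices are known, so $\gamma_\ell=\beta_\ell s_\ell$. By (\ref{sG}),
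\begin{align*}
\frac1{s_L}\le(L+1)\sigma^2,\qquad \frac1{s_\ell}\le(\ell+1)\sigma^2+\frac1{\beta_{\ell+1}s_{\ell+1}}\quad(\ell<L).
\end{align*}
Therefore $s_{1,\rp},s_{1,\rd}\ge1/(c\sigma^2)$ at every iteration.

Let $\eta(t)$ be the value of $\eta_1$ at iteration $t$, so that $q(t)=\eta(t)/(1+\eta(t))$ is the value of $q_h^{(1)}$. At iteration $t+1$ we have $\gamma_{1,\rd}\ge g:=\beta q(t)/(c\sigma^2)$, and $g\le\beta$. By (\ref{lin}), $q_{x,\rd}^{(1)}\ge g/(1+g)\ge g/(1+\beta)$. Substituting in (\ref{etap}) gives
\begin{align*}
\eta(t+2)\ge\frac\rho c+\frac\lambda C\,\frac{\eta(t)}{1+\eta(t)}.
\end{align*}
Thus $\eta_*=\liminf_t\eta(t)$ is positive. If it is finite, then $\eta_*\ge(\lambda/C)\,\eta_*/(1+\eta_*)$, that is, $1+\eta_*\ge\lambda/C$. In either case, $\limsup_tf_1(t)=1/(1+\eta_*)\le C/\lambda$. Constant sequences give the assertion about fixed points. This proves (i).

\subsection{The Information Bound}
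Besides the basic rules for mutual information \cite{CT}, we use three standard facts. In the first two, $\bs{H}=\bs{H}^{(1)}$ is an $M\times N$ matrix with i.i.d.\ $\mathcal{N}(0,1/N)$ entries.
\begin{itemize}
\item The Gaussian rate--distortion bound \cite[Ch.~10]{CT}: every $\hat{\bs{H}}$ satisfies
\begin{align}
\E\|\hat{\bs{H}}-\bs{H}\|_\F^2/M\ge\exp\big[-2I(\bs{H};\hat{\bs{H}})/(MN)\big].
\label{RD}
\end{align}
\item The norm bound \cite[Thm.~II.13]{DS}: $\Pr(\|\bs{H}\|>1+\sqrt{M/N}+u)\le e^{-Nu^2/2}$ for $u>0$. In particular, $\Pr(\|\bs{H}\|>B)\le e^{-N/2}$.
\item A ball of radius $B$ in a $D$-dimensional normed space contains an $\varepsilon$-net with at most $(1+2B/\varepsilon)^D$ points. (Take a maximal $\varepsilon$-separated subset and compare volumes.)
\end{itemize}

\textbf{Step 1: Reduction to the data columns.} Write $\bs{X}^{(2)}=[\bs{U}_\rp,\bs{U}_\rd]$. The matrices and noises of the later layers are independent of the first layer. The pair $(\bs{X}_\rp,\bs{U}_\rp)$ is independent of $\bs{U}_\rd$ given $\bs{H}$, and $\Omega$ has entropy $o(N^2)$. Data processing and the chain rule give
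\begin{align}
I(\bs{H};\hat{\bs{H}})\le I(\bs{H};\bs{U}_\rp|\bs{X}_\rp)+I(\bs{H};\bs{U}_\rd)+o(N^2).
\label{split}
\end{align}
Given $\bs{X}_\rp$, the pilot channel is linear and Gaussian. Since $\log\det$ is concave and $\E\bs{X}_\rp\bs{X}_\rp^\T=K_\rp\bs{I}$,
\begin{align}
I(\bs{H};\bs{U}_\rp|\bs{X}_\rp)=\frac M2\,\E\log\det\Big(\bs{I}+\frac{\bs{X}_\rp\bs{X}_\rp^\T}{N\sigma^2}\Big)\le\frac{MN}2\log(1+\rho).
\label{pil}
\end{align}

\textbf{Step 2: Each data column is nearly Gaussian.} Given $\bs{H}$, the columns of $\bs{U}_\rd$ are i.i.d.\ with the law $P_{\bs{H}}$ of $\bs{Hx}+\sigma\bs{w}$. For an $M\times N$ matrix $\bs{A}$, put $G_{\bs{A}}=\mathcal{N}(\bs{0},\bs{S}_{\bs{A}})$ with $\bs{S}_{\bs{A}}=\bs{AA}^\T+\sigma^2\bs{I}$.

If $\|\bs{H}\|\le B$, part of the noise can be moved to the input. Namely, $P_{\bs{H}}$ is the law of
\begin{align*}
\bs{H}\Big(\bs{x}+\frac\sigma B\bs{n}\Big)+\bs{n}',\qquad \bs{n}\sim\mathcal{N}(\bs{0},\bs{I}),\quad \bs{n}'\sim\mathcal{N}\big(\bs{0},\sigma^2(\bs{I}-\bs{HH}^\T/B^2)\big),
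\end{align*}
with $\bs{x},\bs{n},\bs{n}'$ independent. The same expression with standard Gaussian $\bs{x}$ has law $G_{\bs{H}}$. The vector in parentheses has $N$ i.i.d.\ coordinates, so data processing yields
\begin{align}
\KL(P_{\bs{H}}\|G_{\bs{H}})\le N\Delta(B^2/\sigma^2).
\label{ng}
\end{align}

\textbf{Step 3: There are few covariances.} The QR factorization of $\bs{H}^\T$ gives $\bs{H}=\bs{AO}$, where $\bs{O}$ is an $N\times N$ orthogonal matrix and $a_{ij}=0$ for $j>i$. Thus $\bs{AA}^\T=\bs{HH}^\T$ and $\|\bs{A}\|=\|\bs{H}\|$. Matrices with this zero pattern form a space of dimension
\begin{align*}
D=\sum_{i=1}^M\min(i,N)=\theta MN+O(N).
\end{align*}
Fix an $\varepsilon$-net, of the size stated above, in the operator norm ball of radius $B$ of this space. Let $\bs{T}=\bs{T}(\bs{H})$ be a net point nearest to $\bs{A}$ if $\|\bs{H}\|\le B$, and let $\bs{T}=\bs{0}$ otherwise.

Suppose $\|\bs{H}\|\le B$. Then $\bs{E}=\bs{S}_{\bs{H}}-\bs{S}_{\bs{T}}$ has norm at most $2B\varepsilon$, and both covariances are at least $\sigma^2\bs{I}$. Hence
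\begin{align*}
\KL(G_{\bs{H}}\|G_{\bs{T}})\le\KL(G_{\bs{H}}\|G_{\bs{T}})+\KL(G_{\bs{T}}\|G_{\bs{H}})
=\tfrac12\mathrm{tr}\big(\bs{S}_{\bs{T}}^{-1}\bs{E}\,\bs{S}_{\bs{H}}^{-1}\bs{E}\big)\le\frac{2MB^2\varepsilon^2}{\sigma^4}.
\end{align*}
The function $\log(\rd G_{\bs{H}}/\rd G_{\bs{T}})$ is a quadratic polynomial, and $P_{\bs{H}}$ and $G_{\bs{H}}$ have the same first two moments. Together with (\ref{ng}), this gives
\begin{align}
\KL(P_{\bs{H}}\|G_{\bs{T}})=\KL(P_{\bs{H}}\|G_{\bs{H}})+\KL(G_{\bs{H}}\|G_{\bs{T}})\le N\Delta(B^2/\sigma^2)+\frac{2MB^2\varepsilon^2}{\sigma^4}.
\label{good}
\end{align}

If $\|\bs{H}\|>B$, convexity gives $\KL(P_{\bs{H}}\|G_{\bs{0}})\le\E_{\bs{x}}\|\bs{Hx}\|^2/(2\sigma^2)=\|\bs{H}\|_\F^2/(2\sigma^2)$. By the Cauchy--Schwarz inequality, this event contributes $O(Ne^{-N/4})$ to $\E\,\KL(P_{\bs{H}}\|G_{\bs{T}})$.

\textbf{Step 4: Summation.} Since $\bs{T}$ is a function of $\bs{H}$,
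\begin{align*}
I(\bs{H};\bs{U}_\rd)&=I(\bs{T};\bs{U}_\rd)+I(\bs{H};\bs{U}_\rd|\bs{T})\\
&\le\log\big[1+(1+2B/\varepsilon)^D\big]+K_\rd\,\E\,\KL(P_{\bs{H}}\|G_{\bs{T}}).
\end{align*}
The first term counts the values of $\bs{T}$. For the second, $I(\bs{H};\bs{U}_\rd|\bs{T})$ is the mean relative entropy of $P_{\bs{H}}^{\otimes K_\rd}$ with respect to the law of $\bs{U}_\rd$ given $\bs{T}$, and replacing that law by $G_{\bs{T}}^{\otimes K_\rd}$ can only increase the mean. Combining this with (\ref{split}), (\ref{pil}), (\ref{good}) and $K_\rd\le\lambda\sigma^4N$, we get
\begin{align*}
\frac{I(\bs{H};\hat{\bs{H}})}{MN}\le\frac12\log(1+\rho)+\theta\log\Big(1+\frac{2B}\varepsilon\Big)+2\lambda B^2\varepsilon^2+\frac\lambda\beta\,\sigma^4\Delta\Big(\frac{B^2}{\sigma^2}\Big)+o(1).
\end{align*}
Now (\ref{RD}) gives (\ref{lower}). This proves (ii).

\subsection{The Non-Gaussian Term}
For Gaussian $x$, $\Delta=0$ by definition. In general, put $u=g/(1+g)$. Let $p_u$ be the density of $\sqrt u\,x+\sqrt{1-u}\,n$, and let $\varphi$ be the standard Gaussian density. By scale invariance and $\log y\le y-1$,
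\begin{align*}
\Delta(g)=\KL(p_u\|\varphi)\le\int\frac{p_u^2}{\varphi}-1 .
\end{align*}
With $x'$ an independent copy of $x$, a Gaussian integration gives
\begin{align*}
\int\frac{p_u^2}{\varphi}=\E\left[\frac1{\sqrt{1-u^2}}\exp\Big(\frac{2uxx'-u^2(x^2+x'^2)}{2(1-u^2)}\Big)\right].
\end{align*}
The expression in square brackets is Mehler's kernel. For complex $|u|\le1/2$, its exponent has modulus at most $|u|(x^2+x'^2)$. By (\ref{prior}), the expectation is therefore analytic near $u=0$ and may be expanded termwise. The expansion of the kernel begins
\begin{align*}
1+u\,xx'+\tfrac12u^2(x^2-1)(x'^2-1)+\cdots,
\end{align*}
and the terms of orders one and two have mean zero. Hence $\Delta(g)=O(g^3)$ as $g\to0$. This proves (iii). \hfill$\blacksquare$

\end{document}
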